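# Bilevel road pricing with an estimated O-D matrix: exponential lower bounds for learning from link counts

Claude

*Autonomous unpublished manuscript*

**Abstract** The demand used in bilevel road pricing is normally obtained by adjusting a target origin-destination (O-D) matrix to link counts. We ask how good the resulting tolls can be when only some links may be tolled and the aim is to minimize total travel time. The road authority knows the link costs and knows each entry of the matrix within a factor $K>1$. It may try out tolls adaptively, counting the flow on every link exactly each time. Its loss is the share of the final travel time that optimal tolls would have saved. We construct acyclic networks with Bureau of Public Roads costs of any degree $p\ge1$ on which a loss of order $\min\{1,p\ln K\}$ remains unless the number of trials is exponential in the number of links. For zero minimum tolls we give matching upper bounds. Without route capacities, a rule that uses no counts guarantees at most 8 times this loss. If route capacities are allowed, the best worst-case loss after subexponentially many trials is exactly that of charging no tolls, however close $K$ is to 1.

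**Keywords** Bilevel programming · Second-best tolls · O-D matrix estimation · Query complexity · Price of anarchy

## 1 Introduction

This paper studies the limits of pricing a road network from estimated demand. Dempe and Zemkoho (2012) treat this task as two bilevel programs. The first adjusts a target O-D matrix to link counts, and the second computes tolls for the adjusted matrix. They derive necessary optimality conditions for both, and they point out that the quality of the decision depends on the accuracy of the estimate. The most that stronger conditions or better algorithms could deliver is a global solution of each program, perhaps recomputed whenever new tolls produce new counts.

Our aim is to determine how much is lost even then. The main result, Theorem 3.1, is a lower bound for every procedure, deterministic or randomized, that makes subexponentially many toll trials. For the usual quartic link costs and a target matrix that is correct within a factor 1.1 in every entry, the avoidable share of the travel time can exceed 14%. With the route capacities present in the model of Dempe and Zemkoho, it can exceed 53% for any factor $K>1$ (Theorem 4.1). With overwhelming probability, every count taken along the way agrees exactly with the forecast made from the target matrix.

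We begin with the model and the earlier work. Section 2 shows what can be guaranteed without counts. The lower bound is proved in Sect. 3. Section 4 treats route capacities and compares the upper and lower bounds.

Let $\mathscr G=(\mathscr N,\mathscr A)$ be a directed network with $\alpha$ links. Each O-D pair $w$ has a set of routes and a demand $d_w>0$. With the O-D-route and link-route incidence matrices $\Lambda$ and $\Delta$, the feasible link flows form the set

$$V(d):=\{\Delta q \mid 0\le q\le c,\ \Lambda q=d\}.$$

Here $c_r\in(0,\infty]$ is the capacity of route $r$. The network is *uncapacitated* if all $c_r$ are infinite. Only demands with $V(d)\ne\emptyset$ are considered.

Fix a real number $p\ge1$. The travel time $t_a(s)$ on link $a$ is continuous, nondecreasing and positive for $s>0$, and it has elasticity at most $p$:

$$t_a(ks)\le k^p\,t_a(s)\qquad (k\ge1,\ s\ge0). \tag{1.1}$$

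This covers polynomials of degree at most $p$ with nonnegative coefficients. The lower bounds of Sects. 3 and 4 use only the Bureau of Public Roads (BPR) functions $A+Bs^p$ with $A,B>0$.

For a toll vector $\tau$, the equilibrium set $S(d,\tau)$ consists of the minimizers over $V(d)$ of the function of Beckmann et al. (1956),

$$f(v,\tau):=\sum_{a\in\mathscr A}\int_0^{v_a}\big(t_a(s)+\tau_a\big)\,ds .$$

By convexity, $v\in V(d)$ belongs to $S(d,\tau)$ if and only if

$$\langle t(v)+\tau,\ z-v\rangle\ge0\qquad\text{for all } z\in V(d). \tag{1.2}$$

The feasible tolls are $\Gamma:=\{\tau\mid 0\le\tau\le\kappa\}$, where $\kappa_a=0$ on links that cannot be tolled. Thus all minimum tolls are zero. The pricing problem is to

$$\text{minimize}\quad F(v):=\sum_{a\in\mathscr A}v_at_a(v_a)\qquad\text{subject to}\quad \tau\in\Gamma,\ v\in S(d,\tau). \tag{1.3}$$

Its feasible set is compact, so its optimal value $F^*(d)$ is attained. Given a target matrix $\hat d$ and counts $\hat v$ taken under tolls $\tau$, the least squares form of the O-D adjustment problem is to

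$$\text{minimize}\quad \|d-\hat d\|^2+\|v-\hat v\|^2\qquad\text{subject to}\quad d\ge0,\ v\in S(d,\tau). \tag{1.4}$$

We allow the authority much more than solving (1.4) and (1.3).

**Definition 1.1** (Strategies and their loss) The authority knows the network, the routes, $c$, $t$, $\Gamma$, $\hat d$ and $K>1$. The true demand $d$ is unknown but *admissible*, meaning that $\hat d/K\le d\le K\hat d$. A *strategy with $m$ trials* chooses $\tau^1,\dots,\tau^m\in\Gamma$ and observes a complete flow vector $v^j\in S(d,\tau^j)$ after each choice. It then sets a final toll $\tau^{m+1}\in\Gamma$. Each choice may depend on the earlier observations and on chance, and computation is unrestricted. If $v\in S(d,\tau^{m+1})$ is the final flow, the *loss* is

$$1-F^*(d)/F(v).$$

Three lines of earlier work bear on this question.

*Sensitivity analysis* compares the equilibria for nearby demands. For polynomial costs without tolls, multiplying all demands by $K$ multiplies the total travel time by at most $K^{p+1}$; see Englert et al. (2010) and Takalloo and Kwon (2020). Wu and Möhring (2020) allow nonuniform changes and obtain local Hölder estimates whose constants depend on the instance. Theorem 2.1 retains the factor $K^{p+1}$ for nonuniform changes and in the presence of tolls, provided that the tolls are discounted.

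*Tolls that tolerate demand errors* have been studied when every link can be priced. Colini-Baldeschi et al. (2018) show that an acyclic network with BPR costs of a common degree has nonnegative tolls that are optimal for all demands at once. Paul et al. (2026) study corrections of marginal cost tolls calibrated at another demand. Our networks are acyclic and have BPR costs of a common degree, so the difficulty comes entirely from the restriction to $\Gamma$.

*Trial and error* replaces knowledge by observation. Yang et al. (2004) implement marginal cost pricing from link counts without knowing the demand functions. Bhaskar et al. (2019) and Roth et al. (2016) approximately induce a prescribed flow with polynomially many trials, under regularity assumptions on unknown link costs. Bhaskar et al. also allow restricted tolls, and they prove an exponential lower bound for recovering the link costs themselves. In our problem the costs are known and no flow is prescribed. It is classical that one set of counts does not determine the O-D matrix (Van Zuylen and Willumsen 1980). We are not aware of an earlier superpolynomial lower bound on the number of trials needed for second-best pricing when only the matrix is unknown.

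## 2 The discounted toll approach

We first obtain the guarantees against which the lower bounds will be measured. Put

$$\theta:=\frac{p}{p+1-K^{-p}}\in(0,1).$$

Lowering all prices by a common factor to absorb small errors is a known device in revenue maximization, credited to Nisan in Chawla et al. (2007). We combine it with a link-by-link estimate in the manner of Correa et al. (2004).

**Theorem 2.1** (Sensitivity of the travel time under discounted tolls) *Let the network be uncapacitated, let (1.1) hold, and let $d'/K\le d\le Kd'$. For every toll vector $\tau$, every $v'\in S(d',\tau)$ and every $v\in S(d,\theta\tau)$,*

$$F(v)\le K^{p+1}F(v').$$

*Proof* Write $v'=\Delta q'$ with $q'$ feasible for $d'$. Multiply the route flows of each O-D pair $w$ by $d_w/d'_w$. The resulting link flow $z$ lies in $V(d)$ and satisfies $v'/K\le z\le Kv'$. It uses only routes that are cheapest for the link costs $t(v')+\tau$. This and (1.2) give

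$$\langle t(v')+\tau,\ v-z\rangle\ge0,\qquad \langle t(v)+\theta\tau,\ z-v\rangle\ge0 .$$

Adding $\theta$ times the first inequality to the second eliminates the tolls: $\langle t(v)-\theta t(v'),z-v\rangle\ge0$. Divide by $1-\theta$ and set $\mu:=\theta/(1-\theta)=p/(1-K^{-p})$. Then

$$F(v)\le\sum_{a\in\mathscr A}\Big[z_at_a(v_a)+\mu\big(t_a(v_a)-t_a(v'_a)\big)(z_a-v_a)\Big]. \tag{2.1}$$

We show that each summand is at most $K^{p+1}v'_at_a(v'_a)$. If $v'_a=0$, then $z_a=0$ and the summand is nonpositive. Otherwise put

$$s:=v_a/v'_a,\qquad \zeta:=z_a/v'_a\in[1/K,K],\qquad \ell:=t_a(v_a)/t_a(v'_a).$$

By monotonicity and (1.1), $\ell$ lies between $1$ and $s^p$. We must prove that

$$H:=\zeta\ell+\mu(\ell-1)(\zeta-s)\le K^{p+1}.$$

Suppose that $s<1$. If $s\le\zeta$, then $H\le\zeta\le K$. If $\zeta<s$, then $s>1/K$, and so $\mu(1-\ell)\le p$. Hence $H\le1+p(1-1/K)\le1+p\ln K\le K^p$.

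Suppose that $s\ge1$. Then $H$ is nondecreasing in $\zeta$ and affine in $\ell$, so

$$H\le\max\{K,h(s)\},\qquad h(s):=Ks^p+\mu(s^p-1)(K-s).$$

The function $s^{-p}h'(s)=p(1+\mu)K/s+\mu s^{-p}-\mu(p+1)$ is strictly decreasing and vanishes at $s=K$. Therefore $h(s)\le h(K)=K^{p+1}$. □

The discount cannot be omitted or reduced. Take two parallel links with times $s^p$ and $C\ge(p+1)K^p$, where only the first can be tolled. For demand 1, the toll $C-1$ keeps all traffic on the first link and is globally optimal, with travel time 1. For demand $K$, the same toll gives travel time $1+C(K-1)$, which is unbounded in $C$. Now let $C=(p+1)K^p$. Any factor in $(\theta,1]$ leaves a flow $s<K$ on the first link, and the travel time is $s^{p+1}+C(K-s)>K^{p+1}$.

To state the guarantees, let $u_p:=(p+1)^{-1/p}\in[1/2,1)$ and

$$\beta_p:=\max_{0\le u\le1}(u-u^{p+1})=\frac{p}{p+1}\,u_p,\qquad \overline\gamma(p,K):=\min\{\beta_p,\ 1-K^{-2p-2}\}. \tag{2.2}$$

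The maximum is attained at $u_p$. The number $1/(1-\beta_p)$ is the price of anarchy for these costs. Part (i) below is the known bound of Roughgarden (2003) and Correa et al. (2004).

**Corollary 2.1** (Guarantees without counts) *Let (1.1) hold and let $d$ be admissible.*

(i) *The zero toll has loss at most $\beta_p$, with or without route capacities.*

(ii) *If the network is uncapacitated and $\hat\tau$ is a globally optimal toll in (1.3) for $\hat d$, then $\theta\hat\tau$ has loss at most $1-K^{-2p-2}$.*

*Proof* (i) Let $v\in S(d,0)$ and $z\in V(d)$. By (1.2),

$$F(v)\le F(z)+\sum_a z_a\big(t_a(v_a)-t_a(z_a)\big).$$

Terms with $z_a\ge v_a$ are nonpositive. If $z_a=uv_a$ with $u<1$, then (1.1) bounds the term by $(u-u^{p+1})v_at_a(v_a)$. Thus $(1-\beta_p)F(v)\le F(z)$.

(ii) Since $\theta\Gamma\subseteq\Gamma$, Theorem 2.1 applied to an optimal toll for $d$ gives $F^*(\hat d)\le K^{p+1}F^*(d)$. Applied to $\hat\tau$, it gives $F(v)\le K^{p+1}F^*(\hat d)$ for all $v\in S(d,\theta\hat\tau)$. □

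So the loss $\overline\gamma(p,K)$ can be guaranteed in uncapacitated networks without a single count. Since $1/4\le\beta_p<1$, it is within absolute constant factors of $\min\{1,p\ln K\}$.

## 3 Lower bounds

In this section we show that subexponentially many trials cannot guarantee a loss below

$$\underline\gamma(p,K):=\max\Big\{\frac12\max_{1/K\le u\le1}(u-u^{p+1}),\ \ \beta_p-\frac1K\Big\}. \tag{3.1}$$

The network has many origins, two hubs and two destinations. Tolls decide which hub each origin uses. To save a substantial amount of time, the authority must sort the origins by their mix of destinations. One small origin cannot be tolled, and its travelers rearrange themselves so as to cancel any slight sorting on every link. The counts therefore reveal nothing until the authority has already guessed a noticeably good sorting. Hiding a random set from all nearly balanced queries is a technique from submodular optimization; see Feige et al. (2011). The work here is to make a traffic equilibrium behave in this way while all its link flows are visible.

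We need a way to build link costs from BPR functions. A *block* is an acyclic toll-free network with one entry, one exit and BPR costs of degree $p$. Its *time* at through-flow $s$ is the travel time of a shortest path when $s$ units cross it in equilibrium.

**Lemma 3.1** (Approximation by blocks) *Let $0<\bar s\le1$ and $g(s)=G(s^p)$, where $G$ is continuous, concave, nondecreasing and nonnegative on $[0,\bar s^p]$. For every $\delta>0$ there is a block whose time differs from $g$ by at most $\delta$ on $[0,\bar s]$.*

*Proof* Piecewise linear interpolation of $G$ approximates $g$ within $\delta/2$ by a function

$$G(0)+\sum_{j=1}^kB_j\min\{1,(s/s_j)^p\},\qquad B_j,s_j>0 .$$

Connect in series one link with cost $G(0)+\varepsilon(1+s^p)$ and, for each $j$, a pair of parallel links with costs

$$\varepsilon+B_j(s/s_j)^p\qquad\text{and}\qquad B_j+\varepsilon(1+s^p).$$

If $s\le s_j$, all flow takes the first link of pair $j$. If $s>s_j$, the second link is used, so the time of the pair lies in $[B_j,B_j+2\varepsilon]$. Each of the $k+1$ terms is thus reproduced within $2\varepsilon$. Take $\varepsilon=\delta/(4k+4)$. □

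We now describe the network. Fix a rational $x\in(0,1/2]$, put $y:=1-x$, and fix $u\in(0,1)$ and $\lambda\in[0,1]$. These parameters are chosen in the proof of Theorem 3.1. Define the increasing bijection $\psi$ of $[0,1]$ by

$$\psi(s):=\begin{cases}x\,(s/x)^p, & s\le x,\\ 1-y\,\big((1-s)/y\big)^p, & s\ge x.\end{cases}$$

The derivative of $\psi$ with respect to $s^p$ is $x^{1-p}$ for $0<s\le x$ and $\big((1-s)/(ys)\big)^{p-1}$ for $x\le s<1$. It is continuous and nonincreasing, so $\psi$ is a concave function of $s^p$. The same holds for $1-\psi(1-s)$, which is $\psi$ with $x$ and $y$ interchanged.

Let $0<b\le1/4$, and choose $0<\delta\le b$ so small that

$$|\psi(s)-\psi(s')|\le4\delta\quad\Longrightarrow\quad|s-s'|\le b/6. \tag{3.2}$$

The hubs are $L$ and $R$, and the destinations are $X$ and $Y$. By Lemma 3.1 we can join them with four internally disjoint blocks whose times are within $\delta$ of the following functions.

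| Block | Function | Range of $s$ |
|---|---|---|
| $L\to X$ | $\lambda$ | $[0,x]$ |
| $R\to X$ | $1-\psi(1-s/x)$ | $[0,x]$ |
| $L\to Y$ | $\psi(s/y)$ | $[0,y]$ |
| $R\to Y$ | $1-\lambda$ | $[0,y]$ |

On these ranges all block times are at most $1+\delta$.

Let $n$ be a positive integer such that $xn$ is an integer. There are origins $o_0,o_1,\dots,o_n$, each with one *entrance link* to $L$ and one to $R$. For $i\ge1$, both entrances of $o_i$ have cost $\delta(1+s^p)$ and may be tolled up to $\kappa_a=2$. Both entrances of $o_0$ have cost $\delta+2(3s/b)^p$ and cannot be tolled. Every path is a route, and there are no capacities. The network has $2n+\alpha_0$ links, where $\alpha_0$ does not depend on $n$.

The origin $o_0$ always sends $bx$ to $X$ and $by$ to $Y$. Put $\sigma:=(1-b)/n$. In the target matrix $\hat d$, every other origin sends $\sigma x$ to $X$ and $\sigma y$ to $Y$. For a set $J\subseteq\{1,\dots,n\}$ of size $xn$, define the matrix $d^J$ by

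$$(d^J_{iX},d^J_{iY}):=\begin{cases}\sigma\,(1-yu,\ yu), & i\in J,\\ \sigma\,(xu,\ 1-xu), & i\in\{1,\dots,n\}\setminus J.\end{cases} \tag{3.3}$$

Equivalently, for $i\ge1$,

$$d^J_{iX}-\sigma x=\sigma y-d^J_{iY}=\sigma(1-u)\big(\mathbf 1_J(i)-x\big). \tag{3.4}$$

Hence $d^J$ and $\hat d$ have the same total at each origin and at each destination. The totals at $X$ and $Y$ are $x$ and $y$. Since $1-yu\ge x$ and $1-xu\ge y$, the matrix $d^J$ is admissible provided that

$$u\ge1/K,\qquad (1-yu)/x\le K,\qquad (1-xu)/y\le K. \tag{3.5}$$

Let $V^\circ$ be the set of all nonnegative link flows that have these totals at the origins and destinations and are conserved at the other nodes. It ignores which origin is matched with which destination, so it contains $V(\hat d)$ and every $V(d^J)$. As $f(\cdot,\tau)$ is strictly convex, it has a unique minimizer $v^\circ(\tau)$ on the polytope $V^\circ$. This minimizer is continuous in $\tau$ and does not depend on $J$. For the same reason, every equilibrium set in this network is a singleton.

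For $v\in V^\circ$, write $xs_X$ and $ys_Y$ for the flows through $L\to X$ and $L\to Y$, so that $s_X,s_Y\in[0,1]$. If the blocks had exactly the tabulated times, the total time spent in them would be

$$\Phi(s_X,s_Y):=x\big[\lambda s_X+(1-s_X)(1-\psi(s_X))\big]+y\big[s_Y\psi(s_Y)+(1-\lambda)(1-s_Y)\big].$$

Let $v$ be either $v^\circ(\tau)$ or an equilibrium for some $d^J$. Rerouting inside a block preserves feasibility, so $v$ is in equilibrium within each block. The total demand is 1, and the total time on the entrances is at most $2\delta+2\cdot3^pb$. Therefore

$$\Phi(s_X,s_Y)-\delta\le F(v)\le\Phi(s_X,s_Y)+3\delta+2\cdot3^pb. \tag{3.6}$$

Let $\rho_i(\tau)\in[0,1]$ be the share of the flow from $o_i$ that enters $L$ in $v^\circ(\tau)$.

**Lemma 3.2** (Structure of the relaxed flow) *For every $\tau\in\Gamma$, the flow $v^\circ(\tau)$ satisfies*

$$1/3\le\rho_0(\tau)\le2/3\qquad\text{and}\qquad|s_X-s_Y|\le b/6 .$$

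*Proof* Suppose that one entrance of $o_0$ carries more than $2b/3$. Its cost then exceeds $\delta+4$, while the other entrance costs less than $\delta+2$. Take a path with positive flow that starts with the first entrance and ends at a destination. Since block times are at most $1+\delta<2$, a cheaper path to the same destination starts with the other entrance. Moving a little flow to it lowers $f$, a contradiction.

Suppose next that $s_X>s_Y$. Then $L\to X$ and $R\to Y$ both carry flow. We can remove a small amount from each and add the same amount to each of $L\to Y$ and $R\to X$, without leaving $V^\circ$. By optimality, the times of the first two blocks add up to no more than those of the last two. Thus

$$1-2\delta\le\psi(s_Y)+1-\psi(s_X)+2\delta ,$$

that is, $\psi(s_X)-\psi(s_Y)\le4\delta$. If $s_X<s_Y$, the reverse exchange gives $\psi(s_Y)-\psi(s_X)\le4\delta$. Now apply (3.2). □

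Call $J$ *balanced at* $\tau$ if

$$\Big|\frac1{xn}\sum_{i\in J}\rho_i(\tau)-\frac1n\sum_{i=1}^n\rho_i(\tau)\Big|<\frac b6. \tag{3.7}$$

**Lemma 3.3** (Balanced sets leave no trace in the counts) *For every $\tau\in\Gamma$ we have $S(\hat d,\tau)=\{v^\circ(\tau)\}$. If $J$ is balanced at $\tau$, then also $S(d^J,\tau)=\{v^\circ(\tau)\}$.*

*Proof* Let $d$ be $\hat d$ or $d^J$. Since $V(d)\subseteq V^\circ$, it suffices to show that $v^\circ(\tau)\in V(d)$. Write $\rho_i=\rho_i(\tau)$ and

$$E:=\sum_{i=1}^n\rho_i\,(d_{iX}-\sigma x).$$

For $d=\hat d$ we have $E=0$. For $d=d^J$, equation (3.4) shows that $|E|$ is $(1-b)(1-u)x$ times the left side of (3.7). In both cases $|E|\le xb/6$. By Lemma 3.2, the number

$$\xi:=xy(s_X-s_Y)-E$$

satisfies $|\xi|\le xb/3$.

For each $i\ge1$, send the share $\rho_i$ of both demands of $o_i$ through $L$ and the rest through $R$. Route the demand of $o_0$ as follows.

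| | To $X$ | To $Y$ |
|---|---|---|
| Through $L$ | $xb\rho_0+\xi$ | $yb\rho_0-\xi$ |
| Through $R$ | $xb(1-\rho_0)-\xi$ | $yb(1-\rho_0)+\xi$ |

These amounts are nonnegative because $x\le y$ and $1/3\le\rho_0\le2/3$. All demands are met, and every entrance carries the same flow as in $v^\circ(\tau)$.

Conservation of $v^\circ(\tau)$ at $L$ gives $b\rho_0+\sigma\sum_{i\ge1}\rho_i=xs_X+ys_Y$. Hence the amount sent through $L\to X$ is

$$xb\rho_0+\xi+x\sigma\sum_{i\ge1}\rho_i+E=x(xs_X+ys_Y)+xy(s_X-s_Y)=xs_X .$$

This is its value in $v^\circ(\tau)$. The totals at $L$, $X$ and $Y$ then force agreement on the other three blocks. Finally, decompose the flow of $v^\circ(\tau)$ in each block into paths, and distribute every O-D flow that crosses the block proportionally over those paths. The resulting route flow is feasible for $d$ and has link flow $v^\circ(\tau)$. □

We shall use the following inequality of Hoeffding (1963, Theorem 1 and Sect. 6). If $k$ numbers are drawn uniformly without replacement from a finite list in $[0,1]$, then their mean differs from the mean of the list by at least $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$.

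**Theorem 3.1** (Exponential lower bound for pricing from link counts) *Let $p\ge1$, $K>1$ and $\eta>0$. There are constants $\nu>0$ and $\alpha_0$ such that, for infinitely many $n$, the following exist: an uncapacitated acyclic network with $2n+\alpha_0$ links, BPR costs of degree $p$ and all paths as routes; a toll set $\Gamma$; a target matrix $\hat d$; and a random admissible matrix $d$. For every strategy with $m$ trials, with probability at least $1-2(m+1)e^{-\nu n}$,*

(i) *the link flows in all trials and under the final toll equal the equilibrium flows for $\hat d$, and*

(ii) *the loss is at least $\underline\gamma(p,K)-\eta$.*

*Proof* Take the network above and $d=d^J$, with $J$ uniform among the sets of size $xn$. The parameters are fixed in Step 3.

*Step 1: the observations.* Fix the random choices of the strategy, and run it with the answer $v^\circ(\tau)$ to each trial $\tau$. This produces tolls $\tau^1,\dots,\tau^{m+1}$ that do not depend on $J$. By Hoeffding's inequality and a union bound, $J$ is balanced at all of them with probability at least

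$$1-2(m+1)e^{-\nu n},\qquad \nu:=xb^2/18 .$$

In that event, Lemma 3.3 and induction on the trials show that the actual run coincides with this run. So (i) holds, and the final flow is $v^\circ(\tau^{m+1})$. Averaging over the random choices preserves the probability bound.

*Step 2: the travel times.* Below, $o(1)$ denotes terms that tend to zero as $b\to0$, uniformly in $n$, $J$ and $\tau$. Lemma 3.2, inequality (3.6) and the uniform continuity of $\Phi$ give

$$F(v^\circ(\tau))\ge\Phi_0-o(1)\quad\text{for all }\tau\in\Gamma,\qquad \Phi_0:=\min_{0\le s\le1}\Phi(s,s). \tag{3.8}$$

Expanding the definition of $\Phi$ yields

$$\Phi(s,s)=\lambda x+(1-\lambda)y+(s-x)\big(\psi(s)-1+\lambda\big). \tag{3.9}$$

An authority that knew $J$ could charge 2 on the entrance to $R$ for $i\in J$, charge 2 on the entrance to $L$ for the other $i\ge1$, and charge nothing else. From each of these origins, a route through the free entrance costs at most $1+3\delta<2$. So the origins in $J$ use only $L$, and the other origins $o_i$ with $i\ge1$ use only $R$.

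By (3.3), the origins in $J$ send $(1-b)x(1-yu)$ to $X$ and $(1-b)xyu$ to $Y$. Whatever $o_0$ does, the equilibrium therefore has $|s_X-(1-yu)|\le b$ and $|s_Y-xu|\le b$. Since $1-\psi(1-yu)=yu^p$ and $\psi(xu)=xu^p$, inequality (3.6) gives

$$F^*(d^J)\le\Phi_1+o(1),\qquad \Phi_1:=\Phi(1-yu,xu)=\lambda x+(1-\lambda)y-xy\,(u-u^{p+1}). \tag{3.10}$$

*Step 3: the parameters.* By (3.8) and (3.10), it suffices to find $x,u,\lambda$ satisfying (3.5) with

$$\Phi_0>0\qquad\text{and}\qquad1-\Phi_1/\Phi_0\ge\underline\gamma(p,K)-\eta/2 .$$

Then (ii) follows by fixing $b$ small enough, independently of $n$.

Suppose that the first term in (3.1) attains the outer maximum. Take $x=y=\lambda=1/2$, and let $u$ maximize $u-u^{p+1}$ on $[1/K,1]$. Condition (3.5) holds because $2-u\le1/u\le K$. Since $\psi$ is increasing and $\psi(1/2)=1/2$, equation (3.9) gives $\Phi_0=1/2$. Hence

$$1-\Phi_1/\Phi_0=\tfrac12(u-u^{p+1})=\underline\gamma(p,K).$$

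Suppose instead that the second term is strictly larger. Then $1/K<\beta_p<u_p$, so the first term equals $\beta_p/2$. It follows that $1/K<\beta_p/2<1/2$. Take $\lambda=1$, $u=u_p$, and a rational $x$ with

$$1/K\le x\le\min\{\beta_p/2,\ 1/K+\eta/2\}.$$

Condition (3.5) holds because $u_p\ge1/2$, $1/x\le K$ and $1/y\le2<K$. Equation (3.9) now reads $\Phi(s,s)=x-(x-s)\psi(s)$, so

$$\Phi_0=x-x^2\max_{0\le r\le1}r^p(1-r)\ge x\Big(1-\frac{x}{p+1}\Big)>0 .$$

On the other hand, $\beta_p\le p/(p+1)$ gives

$$\Phi_1=x(1-\beta_p+x\beta_p)\le x\Big(1-\frac{x}{p+1}-(\beta_p-x)\Big).$$

As $\beta_p-x>0$, we conclude that $1-\Phi_1/\Phi_0\ge\beta_p-x\ge\underline\gamma(p,K)-\eta/2$. □

The same networks show that the loss cannot be detected by strengthening the necessary optimality conditions for either bilevel program.

**Corollary 3.1** (Tolls that pass every local test) *In the instances of Theorem 3.1, let $(\hat v,\hat\tau)$ be a global solution of (1.3) for $\hat d$. With probability at least $1-2e^{-\nu n}$, all of the following hold.*

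(i) *The flow counted under $\hat\tau$ is $\hat v$, and $(\hat d,\hat v)$ is the unique global solution of (1.4) for these counts.*

(ii) *The pair $(\hat v,\hat\tau)$ is a local solution of (1.3) for the true demand.*

(iii) *Its loss is at least $\underline\gamma(p,K)-\eta$.*

*Proof* With the stated probability, $J$ is balanced at $\hat\tau$. Lemma 3.3 then shows that the counts are $\hat v=v^\circ(\hat\tau)$. The point $(\hat d,\hat v)$ is feasible for (1.4) and is the only point with objective value zero, which proves (i). Inequality (3.7) is strict and $v^\circ$ is continuous, so $J$ is balanced at all tolls near $\hat\tau$. There the pricing problems for $d^J$ and $\hat d$ coincide, which proves (ii). Part (iii) follows from Steps 2 and 3 above. □

## 4 Route capacities

The proof of Theorem 2.1 rescales route flows, and this may violate capacities. We now show that no other argument can replace it. A route that is always full absorbs a known part of the demand, so a small relative error in the whole becomes a large relative error in the remainder.

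**Theorem 4.1** (Lower bound with route capacities) *Let $p\ge1$, $K>1$ and $\eta>0$. If route capacities are allowed, Theorem 3.1 holds with $4n+\alpha_0$ links and with $\beta_p$ in place of $\underline\gamma(p,K)$.*

*Proof* Choose $K'>1$ with $1/K'\le\eta/3$. Take the instances of Theorem 3.1 for $p$, $K'$ and $\eta/3$. On the event described there, the loss is at least $\beta_p-2\eta/3$.

Put $C:=\sigma/(K-1)$. From each $o_i$ with $i\ge1$, add a direct toll-free link to $X$ and another to $Y$. Each new link forms a route of capacity $C$ and has cost $\varepsilon(1+(s/C)^p)$, where $0<\varepsilon<\delta/2$. Add $C$ to the corresponding entries of $\hat d$ and of every $d^J$. These entries now lie in $[C,C+\sigma]=[C,KC]$, so the new matrices are admissible for $K$.

A direct route costs at most $2\varepsilon<\delta$, whereas every other route costs at least $\delta$. Hence, for these matrices and all $\tau\in\Gamma$, every direct route is full in equilibrium. The remaining flow is the equilibrium of the original instance. The new counts are always $C$ and carry no information.

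The direct links add the same constant, at most $4\varepsilon/(K-1)$, to $F^*(d)$ and to the final travel time. By (3.8), the latter is bounded away from zero independently of $n$. For small $\varepsilon$, the loss therefore decreases by at most $\eta/3$. □

We can now compare the bounds. For fixed $p$ and $K$, call a loss $\gamma$ *attainable* on a class of networks if some strategy with $2^{o(\alpha)}$ trials has loss at most $\gamma$ with probability at least $1/2$, for every instance in the class and every admissible demand.

**Corollary 4.1** (The least attainable loss) *Let $p\ge1$ and $K>1$, and consider costs satisfying (1.1) and toll sets $\Gamma=\{\tau\mid0\le\tau\le\kappa\}$.*

(i) *On uncapacitated networks, the infimum of the attainable losses lies between $\underline\gamma(p,K)$ and $\overline\gamma(p,K)$. Moreover, $\overline\gamma(p,K)\le8\,\underline\gamma(p,K)$, and both bounds tend to $\beta_p$ as $K\to\infty$.*

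(ii) *If route capacities are allowed, the least attainable loss is exactly $\beta_p$.*

*Proof* The upper bounds are those of Corollary 2.1. With $2^{o(\alpha)}$ trials, the probabilities in Theorems 3.1 and 4.1 tend to 1. Averaging over $d$ and letting $\eta\to0$ gives the lower bounds. The limit in (i) follows from (2.2) and (3.1).

It remains to prove the factor 8. If $1/K\le u_p$, then $\underline\gamma\ge\beta_p/2\ge\overline\gamma/2$. Otherwise $u:=1/K$ lies in $[1/2,1]$. On this interval $1+u+u^2+u^3\le4u$, by convexity and the values at the endpoints. Since $p\ge1$,

$$\overline\gamma\le1-u^{4p}\le(1-u^p)(1+u+u^2+u^3)\le4(u-u^{p+1})\le8\,\underline\gamma .\qquad\square$$

## 5 Final remarks

In the worst case, solving the O-D adjustment and pricing problems exactly, and repeating this subexponentially often, reduces the loss by at most a constant factor compared with ignoring the counts. With route capacities it does not reduce the worst-case loss at all. The lower bounds persist if the authority also knows the total demand at every origin and destination, since these totals do not depend on $J$. Theorem 3.1 also persists if the trials may use arbitrary real tolls on the tollable links, since Lemmas 3.2 and 3.3 do not use the toll bounds.

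The lower bounds are asymptotic, and we have not tried to make the exponent $\nu$ large. They do not cover observations that connect the two ends of a trip, such as number plate matching, or temporary tolls on links that cannot be tolled permanently. The upper bounds need zero minimum tolls, and Corollary 2.1(ii) presupposes a global solution of (1.3) for the target matrix. For uncapacitated networks and finite $K$, the exact value within the factor 8 remains open.
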